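\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}
\newcommand{\e}{\mathrm{e}}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\bf\LARGE The 1-cycle of the Impulsive Goodwin's Oscillator
with a Releasable Hormone Pool: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A three-hormone model of pulsatile endocrine regulation with a releasable
hormone pool is considered. For continuous admissible modulation functions
realizing negative feedback, a theorem of Proskurnikov and Medvedev asserts
that a positive periodic solution with one impulse per period (a 1-cycle)
exists. If the released and the retained amounts both grow with the pool
content, this cycle is unique and depends monotonically on the production
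and degradation rates of the pool. A short self-contained proof of the
entire theorem is presented. Uniqueness and both monotonicity statements
come from a single comparison of two cycles. The property of the linear
cascade behind this comparison is reduced to a termwise inequality between
two power series. Divided differences are not used, and the modulation
functions need not be differentiable.
\end{abstract}

\section{Introduction}

In pulse-modulated feedback, the plant output sets both the weight of the
current impulse and the time remaining until the next one. Hormone
secretion is often regulated in this manner. In the male, for instance,
bursts of gonadotropin-releasing hormone (GnRH) stimulate the secretion of
luteinizing hormone (LH) and, through it, of testosterone (Te), which in
turn inhibits the bursts.

The Impulsive Goodwin's Oscillator (IGO) describes this loop by a linear
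cascade of three compartments under pulse-modulated feedback~\cite{Aut09}.
Its periodic solutions with one impulse per period, called 1-cycles, are
found from a scalar equation for the output at the firing instant. The same
approach is applied to cascades of arbitrary length in~\cite{PRM24}.

Proskurnikov and Medvedev~\cite{PM26} have recently supplied the IGO with
a finite pool from which the GnRH doses are drawn. Their main result,
\cite[Theorem~1]{PM26}, concerns the existence and uniqueness of the 1-cycle
and its dependence on the two pool parameters. The proof rests on the
monotonicity of a certain gain of the cascade as a function of the period.
This property is obtained from the Opitz formula, the mean-value theorem for
divided differences, and the convexity of an auxiliary function, which is
supported there by a plot. A scalar residual is then shown to decrease, and
its dependence on each parameter is examined separately. We are not aware of
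another proof.

The contributions of this note are the following. First, the monotonicity
of the gain is proved directly from the impulse response of the cascade,
with no inequality left to numerical inspection. Second, the three arguments
for uniqueness and parameter dependence are replaced by one: a cycle with a
higher output secretes faster and retains at least as much hormone in the
pool, so it requires a higher production rate. This recovers the theorem in
full, under slightly weaker assumptions on the amplitude modulation. Third,
an example shows that the monotonicity of the gain cannot be bypassed, and
that uniqueness can fail with four compartments.

The parametrization of cycles by their output is taken
from~\cite{Aut09,PRM24,PM26}. The role of the gain and the
intermediate-value argument for existence are due to~\cite{PM26}. The
classical ingredients are credited in Remark~\ref{rem:credit}. None of the
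cited results is assumed in the proofs.

\section{Model equations}

The model is that of~\cite{PM26}. All the constants
$a_1,a_2,a_3$, $g_1,g_2$, $\beta,a_r,v$ are positive, the rates $a_i$ are
allowed to coincide, and $\mathbb R_+=[0,\infty)$.

\paragraph*{Continuous dynamics}
Let $x_r$ be the amount of GnRH in the pool, and let
$X=(x_1,x_2,x_3)^\top$ collect the concentrations of GnRH, LH, and Te.
Away from the release instants,
\begin{equation}\label{eq:flow}
\dot x_r=v-a_rx_r,\qquad \dot X=AX,\qquad y=CX,
\end{equation}
where
\[
A=\begin{bmatrix}-a_1&0&0\\ g_1&-a_2&0\\ 0&g_2&-a_3\end{bmatrix},
\qquad C=\begin{bmatrix}0&0&1\end{bmatrix}.
\]

\paragraph*{Pulse timing and hormone release}
With $B=(1,0,0)^\top$, the release at time $t_k$ obeys
\begin{equation}\label{eq:jump}
\begin{aligned}
\lambda_k&=F\bigl(x_r(t_k^-),y(t_k)\bigr),\\
x_r(t_k^+)&=x_r(t_k^-)-\lambda_k,\\
X(t_k^+)&=X(t_k^-)+\beta\lambda_kB,\\
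t_{k+1}&=t_k+\Phi(y(t_k)).
\end{aligned}
\end{equation}

\paragraph*{Modulation functions}
Two assumptions are used. The first one is in force throughout.
\begin{itemize}
\item[A1.] The function $\Phi:\mathbb R_+\to(0,\infty)$ is continuous and
nondecreasing. The function $F:\mathbb R_+^2\to\mathbb R_+$ is continuous
and admissible, i.e., $F(0,\theta)=0$ and $0<F(\xi,\theta)\le\xi$ for all
$\xi>0$, $\theta\ge0$.
\item[A2.] The released amount $F(\xi,\theta)$ and the retained amount
$\xi-F(\xi,\theta)$ are nondecreasing in $\xi$, and $F(\xi,\theta)$ is
nonincreasing in $\theta$.
\end{itemize}
Assumption A1 is the hypothesis for existence in~\cite{PM26}. For uniqueness
and monotonicity, that paper also requires
\begin{equation}\label{eq:smooth}
F\in C^1,\qquad 0<F'_\xi\le1,\qquad F'_\theta\le0.
\end{equation}
These conditions imply A2 and make $F$ strictly increasing in~$\xi$.

\section{1-cycles: Existence and Uniqueness}

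\subsection{Fixed-point and balance equations}

A 1-cycle is a solution whose pre-pulse state $(x_r,X)$ is the same at all
release instants. It is \emph{positive} if the four entries of this state are
positive. Cycles that differ by a time shift are identified. From now on,
$x_r$, $X$, and $y$ stand for the pre-pulse values, $\lambda$ for the dose,
and $T$ for the period. Integration of~\eqref{eq:flow},~\eqref{eq:jump} over
one period shows that 1-cycles are the solutions of
\begin{gather}
x_r=\e^{-a_rT}(x_r-\lambda)+\frac{v}{a_r}\bigl(1-\e^{-a_rT}\bigr),
\label{eq:fp-pool}\\
X=\e^{TA}(X+\beta\lambda B),\label{eq:fp-X}\\
y=CX,\qquad T=\Phi(y),\qquad\lambda=F(x_r,y).\label{eq:fp-fb}
\end{gather}

It is convenient to work with the \emph{mean secretion rate} $m=\lambda/T$
and the \emph{post-pulse pool content} $z=x_r-\lambda$. For $T,u>0$, define
\[
W(T)\triangleq\beta T\sum_{n\ge1}C\e^{nTA}B,\qquad
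\kappa(u)\triangleq\frac{u}{1-\e^{-u}}.
\]
Thus $W$ is the gain from the mean secretion rate to the pre-pulse output;
it equals $\beta TR(T)$ in the notation of~\cite{PM26}. Since
$1/\kappa(u)=\int_0^1\e^{-us}\,ds$, the function $\kappa$ is continuous and
strictly increasing, with $\kappa(0^+)=1$.

\begin{proposition}\label{prop:balance}
Under A1, positive 1-cycles correspond bijectively to the pairs $y>0$,
$z\ge0$ for which the numbers
\begin{equation}\label{eq:param}
T=\Phi(y),\qquad m=y/W(T),\qquad \lambda=mT
\end{equation}
satisfy
\begin{align}
v&=a_rz+m\,\kappa(a_rT),\label{eq:balance}\\
\lambda&=F(z+\lambda,y).\label{eq:release}
\end{align}
\end{proposition}

An identity equivalent to the balance equation~\eqref{eq:balance} is used
in~\cite{PM26} to study the dependence on $a_r$. Here it drives the whole
proof, because its right-hand side is monotone in each of the variables
$a_r,z,m,T$.

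\subsection{The main theorem}

In view of the comment after~\eqref{eq:smooth}, the next statement contains
every assertion of~\cite[Theorem~1]{PM26}.

\begin{theorem}\label{thm:main}
Under A1, system~\eqref{eq:flow},~\eqref{eq:jump} has a positive 1-cycle.
Under A1 and A2, it has exactly one, and the output $y$, dose $\lambda$, and
period $T$ of this cycle are
\begin{enumerate}
\item nondecreasing in $v$ when $a_r$ is fixed;
\item nonincreasing in $a_r$ when $v$ is fixed.
\end{enumerate}
If, moreover, $F$ is strictly increasing in $\xi$, then both dependences are
strict for $y$ and $\lambda$. They are then strict for $T$ too, provided
that $\Phi$ is strictly increasing.
\end{theorem}

\begin{remark}[Mean secretion rate]
The proof gives the same conclusions for $m$ as for $\lambda$. Hence, when
production declines, a higher pulse frequency cannot raise the amount
secreted per unit time.
\end{remark}

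\section{Example}

The proof in Section~\ref{sec:proofs} relies on the fact that $W$ decreases.
To see that this is unavoidable, allow a cascade of any length;
Proposition~\ref{prop:balance} and its proof remain the same. Suppose that
$W(T_1)<W(T_2)$ for some $0<T_1<T_2$. As $\kappa(0^+)=1$, the numbers
\[
y_i=vW(T_i)/\kappa(a_rT_i),\qquad i=1,2,
\]
satisfy $y_1<y_2$ for small $a_r$. Take $F(\xi,\theta)=\xi$ and a positive,
continuous, nondecreasing $\Phi$ with $\Phi(y_i)=T_i$. Then A1
and~\eqref{eq:smooth} hold, yet both $(y_1,0)$ and $(y_2,0)$
solve~\eqref{eq:param}--\eqref{eq:release}, so there are two positive
1-cycles.

This happens for four compartments with $a_i=g_i=\beta=1$. Indeed, here
$C\e^{tA}B=t^3\e^{-t}/6$, and the expansion
$(\e^T-1)^{-1}=T^{-1}-\frac12+\frac{T}{12}-\frac{T^3}{720}+\cdots$ gives
\[
W(T)=-\frac{T^4}{6}\,\frac{d^3}{dT^3}\,\frac1{\e^T-1}
=1+\frac{T^4}{720}+O(T^6)
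\]
as $T\to0^+$, so that suitable $T_1,T_2$ exist.

\section*{CONCLUSIONS}

The theorem of~\cite{PM26} on the 1-cycle of the three-compartment IGO with
a releasable pool is derived from two facts: the gain of the cascade
decreases with the period, and the balance equation of the pool is monotone
in all its variables. The first fact is where the length of the cascade
enters; it can fail, along with uniqueness, once a fourth compartment is
added.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\begin{lemma}\label{lem:W}
The vector $\e^{tA}B$ is positive for $t>0$. The function $W$ is positive,
continuous, and decreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Solving the equations $\dot X=AX$, $X(0)=B$ one after another by variation
of constants gives three positive entries, the last of which is
\begin{align}
C\e^{tA}B
&=g_1g_2\int_0^t\!\!\int_0^r\e^{-a_1s-a_2(r-s)-a_3(t-r)}\,ds\,dr\notag\\
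&=g_1g_2\int_0^1\!\!\int_0^r t^2\e^{-ct}\,ds\,dr.\label{eq:mixture}
\end{align}
In the second line, $c=a_1s+a_2(r-s)+a_3(1-r)\ge\min_ia_i$. For
$q=\e^{-2u}$, $u>0$, one has
\[
\sum_{n\ge1}n^2q^n=\frac{q(1+q)}{(1-q)^3}=\frac{\cosh u}{4\sinh^3u}.
\]
Summing the positive integrands in~\eqref{eq:mixture} over $t=nT$, with
$u=cT/2$, therefore yields
\begin{gather*}
W(T)=2\beta g_1g_2\int_0^1\!\!\int_0^r\frac{L(cT/2)}{c^3}\,ds\,dr,\\
L(u)\triangleq\frac{u^3\cosh u}{\sinh^3u}.
\end{gather*}
Hence $W$ is positive and continuous, and it remains to show that $L$
decreases. Put $\tau=\tanh u\in(0,1)$. Since $2k+1\le3^k$, with strict
inequality for $k\ge2$,
\begin{equation}\label{eq:series}
u=\sum_{k\ge0}\frac{\tau^{2k+1}}{2k+1}
>\sum_{k\ge0}\frac{\tau^{2k+1}}{3^k}=\frac{3\tau}{3-\tau^2}.
\end{equation}
Consequently, $L'(u)/L(u)=3/u-(3-\tau^2)/\tau<0$.
\end{proof}

\begin{remark}\label{rem:credit}
Both steps have classical origins. Representation~\eqref{eq:mixture} is the
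Genocchi--Hermite formula for the exponential function,
see~\cite{DeBoor2005}. Inequality~\eqref{eq:series} is the hyperbolic
Cusa--Huygens inequality $3\sinh w<w(2+\cosh w)$ at $w=2u$, and its
consequence $L<1$ is Lazarevi\'c's inequality, see~\cite{NS10}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:balance}}

The eigenvalues of $\e^{TA}$ lie in $(0,1)$, so~\eqref{eq:fp-X} is
equivalent to $X=\beta\lambda\sum_{n\ge1}\e^{nTA}B$. For this vector,
$CX=mW(T)$ with $m=\lambda/T$. After the substitution $x_r=z+\lambda$,
equations~\eqref{eq:fp-fb} thus become~\eqref{eq:param}
and~\eqref{eq:release}. Equation~\eqref{eq:fp-pool} becomes
$\lambda=(v/a_r-z)(1-\e^{-a_rT})$, which is~\eqref{eq:balance}.

A positive cycle has $y>0$ and, by admissibility, $z\ge0$. Conversely, $y>0$
and $z\ge0$ give $\lambda>0$, whence $x_r>0$ and $X>0$ by
Lemma~\ref{lem:W}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

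Formulas~\eqref{eq:param} define $T$, $m$, and $\lambda$ as continuous
functions of $y\ge0$ that do not involve $v$ or $a_r$. By A1 and
Lemma~\ref{lem:W}, $T$ and $1/W(T)$ are positive and nondecreasing in $y$.
Hence $m$ and $\lambda$ increase strictly from $0$ to $\infty$.

\paragraph*{Existence}
Solve~\eqref{eq:balance} for $z$:
\[
z=\bigl(v-m\,\kappa(a_rT)\bigr)/a_r.
\]
As $y$ grows from $0$, this value decreases continuously from $v/a_r$ and
reaches $0$ at some $\bar y>0$. The function $F(z+\lambda,y)-\lambda$ of $y$
is therefore defined and continuous on $[0,\bar y]$. It equals
$F(v/a_r,0)>0$ at $y=0$ and $F(\lambda,\bar y)-\lambda\le0$ at $y=\bar y$.
So it has a zero in $(0,\bar y]$, which gives a positive 1-cycle by
Proposition~\ref{prop:balance}.

\paragraph*{Uniqueness and monotonicity}
Let A2 hold. Take any positive 1-cycle for the parameters $(v,a_r)$ and any
positive 1-cycle, marked by tildes, for parameters
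\[
\tilde v\le v,\qquad\tilde a_r\ge a_r.
\]
We claim that $\tilde y\le y$. Otherwise $\tilde y>y$, and so
$\tilde T\ge T$, $\tilde m>m$, and
\[
F(\tilde x_r,y)\ge F(\tilde x_r,\tilde y)=\tilde\lambda>\lambda=F(x_r,y).
\]
By A2, this forces $\tilde x_r>x_r$ and then
\[
\tilde z=\tilde x_r-\tilde\lambda\ge\tilde x_r-F(\tilde x_r,y)
\ge x_r-F(x_r,y)=z\ge0.
\]
The balance equation now gives the contradiction
\[
\tilde v=\tilde a_r\tilde z+\tilde m\,\kappa(\tilde a_r\tilde T)
>a_rz+m\,\kappa(a_rT)=v.
\]

For equal parameters, the claim applies in both directions, so $\tilde y=y$.
Then $\tilde z=z$ by~\eqref{eq:balance}, which proves uniqueness. For general
parameters, the claim proves statements 1) and 2) for $y$, and hence for its
nondecreasing functions $\lambda$ and $T$.

\paragraph*{Strict monotonicity}
In the same setting, let $F$ be strictly increasing in $\xi$, and suppose
that $\tilde y=y$. The two cycles then share $T,m,\lambda$
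by~\eqref{eq:param}, and $z$ by~\eqref{eq:release}. With these fixed, the
right-hand side of~\eqref{eq:balance} is strictly increasing in $a_r$. Since
$\tilde v\le v$ and $\tilde a_r\ge a_r$, it follows that $\tilde a_r=a_r$
and $\tilde v=v$. Therefore $\tilde y<y$ whenever $\tilde v<v$ or
$\tilde a_r>a_r$. In that case $\tilde\lambda<\lambda$, and also
$\tilde T<T$ if $\Phi$ is strictly increasing.\hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{Aut09}
A.~Churilov, A.~Medvedev, and A.~Shepeljavyi, ``Mathematical model of
non-basal testosterone regulation in the male by pulse modulated feedback,''
\emph{Automatica}, vol.~45, no.~1, pp.~78--85, 2009.

\bibitem{PRM24}
A.~V. Proskurnikov, H.~Runvik, and A.~Medvedev, ``Cycles in impulsive
Goodwin's oscillators of arbitrary order,'' \emph{Automatica}, vol.~159,
2024.

\bibitem{PM26}
A.~V. Proskurnikov and A.~Medvedev, ``Pulsatile endocrine regulation with a
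releasable hormone pool: Impulsive feedback model,'' arXiv:2611.13277, 2026.

\bibitem{DeBoor2005}
C.~de~Boor, ``Divided differences,'' \emph{Surveys in Approximation Theory},
vol.~1, pp.~46--69, 2005.

\bibitem{NS10}
E.~Neuman and J.~S\'andor, ``On some inequalities involving trigonometric
and hyperbolic functions with emphasis on the Cusa--Huygens, Wilker, and
Huygens inequalities,'' \emph{Math. Inequal. Appl.}, vol.~13, no.~4,
pp.~715--723, 2010.

\end{thebibliography}

\end{document}
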